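# Logics of Collective False Belief: A Dichotomy over Transitive Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transitive logic of one agent's false beliefs is known to be finitely axiomatizable. We determine what becomes of this result when the believer is a finite group, its beliefs are formed by a fixed monotone voting rule, and its modality is the only one in the language. Over serial and transitive frames, the logic of the group's false beliefs is axiomatizable by finitely many schemas, with modus ponens and replacement of equivalents, if and only if every minimal winning coalition is a singleton. Over transitive frames there is exactly one further family of finitely axiomatizable cases, which includes unanimity. In particular, majority voting among three or more agents has no such axiomatization over either class. The same dichotomies hold for collective belief and collective radical ignorance. Over Euclidean frames, in contrast, the logic of collective false belief is finitely axiomatizable for every quota rule.

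## 1 Introduction

This paper asks which believers have a finitely axiomatizable transitive logic of false belief.

Steinsvold [14] introduced a logic whose only modality $W\varphi$ says that $\varphi$ is believed but false. The axiomatization of its transitive version was left open there and in [10]. Fan [6] gave finite systems for the transitive frames and for the serial and transitive frames. His tool is an almost definability schema, in the style of [7], which recovers belief from false belief under a side condition. He also treated radical ignorance [8], whose intended doxastic relations are serial and transitive.

Juries, committees and communities can be wrong as well. Suppose that each member of a group is positively introspective, and that the group believes $\varphi$ when a winning coalition of its members does. Operators of this kind have been studied in several settings.

- Pauly [12] axiomatized the collective judgments produced by majority, consensus and dictatorship, and Daniëls [3] studied the logic of simple games. These works do not concern introspective voters.
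- Ågotnes and Wáng [1] examined which properties of individual belief pass to groups, and studied the operator "somebody knows".
- Ågotnes [2] gave a finite system for the common belief of KD45 agents.
- Ding and Yang [5] developed a general approach to such bundled modalities, with axiomatizations of "someone knows" over S5 and of group disagreement over KD45. They also observe that the scope of the almost definability method is unclear.

We settle the finite axiomatizability question for every monotone voting rule, over both of Fan's transitive frame classes (Thm. 5). An almost definability schema exists for every rule, but a finite axiomatization exists only in exceptional cases. For the operator "$\varphi$ is false, and at least $k$ of the $n\ge2$ agents believe it", our results on finite axiomatizability are as follows.

| Frames | $k=1$ | $1<k<n$ | $k=n$ |
|---|---|---|---|
| all, or serial | yes | yes | yes |
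| transitive | yes | **no** | yes |
| serial and transitive | yes | **no** | **no** |
| Euclidean, with or without seriality and transitivity | yes | yes | yes |

The dichotomies also hold for the group's belief operator. For example, "everybody believes" is a normal modality, yet its logic is not finitely axiomatizable even for two KD4 agents.

Sec. 2 states the main theorem and proves the completeness results. Sec. 3 proves the negative results, Sec. 4 passes to radical ignorance, and Sec. 5 discusses what remains open.

## 2 Collective false belief

### 2.1 Syntax and Semantics

Fix a countably infinite set of propositional variables and a set $N=\{1,\dots,n\}$ of agents.

**Definition 1.** A *voting rule* is a nonempty family $\mathcal C$ of nonempty subsets of $N$, none included in another, with $\bigcup\mathcal C=N$. Its members are called *coalitions*. We put $m=|\mathcal C|$ and $\mathcal C_i=\{C\in\mathcal C\mid i\in C\}$.

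A *profile* over a set $S$ is a tuple $A=(A_i)_{i\in N}$ of subsets of $S$. For $C\subseteq N$ we write $A_C=\bigcup_{i\in C}A_i$. The profile *accepts* $X$ if $A_C\subseteq X$ for some $C\in\mathcal C$.

Thus $\mathcal C$ lists the minimal winning coalitions. Agents belonging to none of them would have no effect on the logic.

**Definition 2.** Formulas are given by
$$\varphi::=p\mid\neg\varphi\mid(\varphi\land\varphi)\mid B\varphi\mid W\varphi .$$
A *frame* is $\langle S,(R_i)_{i\in N}\rangle$, where $S\neq\emptyset$ and each $R_i$ is a binary relation on $S$. It is serial, transitive, and so on, if every $R_i$ is. A *model* adds a valuation. Write $R(s)$ for the profile $(R_i(s))_{i\in N}$ of successor sets. The modal clauses are
$$
\begin{array}{lll}
s\vDash B\varphi&\text{iff}&R(s)\text{ accepts }\{t\mid t\vDash\varphi\},\\
s\vDash W\varphi&\text{iff}&s\vDash B\varphi\text{ and }s\nvDash\varphi .
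\end{array}
$$

Radical ignorance $I\varphi$ is interpreted as $W\varphi\lor W\neg\varphi$. For $O\in\{W,B,I\}$, the language $\mathcal L(O)$ has $O$ as its only modality. The *logic of $O$* over a frame class is the set of $\mathcal L(O)$-formulas valid on the class.

A logic is *finitely axiomatizable* if it is generated from the tautologies and finitely many schemas by modus ponens (MP) and the rule RE: from $\varphi\leftrightarrow\psi$ infer $O\varphi\leftrightarrow O\psi$. The negative proofs also allow any further rules that preserve validity on each frame, as those of [6] do.

We abbreviate
$$\mathrm{Sep}_O(\chi_1,\dots,\chi_k):=\bigwedge_jO\chi_j\land\bigwedge_{j<l}\neg O(\chi_j\land\chi_l).$$
For $n=1$, the following is Fan's schema.

**Proposition 3.** $\vDash\mathrm{Sep}_W(\chi_1,\dots,\chi_m)\to\big(B\varphi\leftrightarrow\bigvee_jW(\varphi\land\chi_j)\big)$.

*Proof.* Under the antecedent, each $\chi_j$ is false and is believed by all members of some coalition. No coalition believes two of them, so each of the $m$ coalitions believes one. A coalition therefore believes $\varphi$ iff it believes some $\varphi\land\chi_j$. ∎

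**Definition 4.** An agent $i$ is *decisive* if $\{i\}\in\mathcal C$. It is *replaceable* if $\mathcal C_i$ is a union of sets $\mathcal C_j$ with $j\ne i$, and *irreplaceable* otherwise. A voting rule is *individual* if all agents are decisive, and *redundant* if all agents are replaceable.

A decisive agent $i$ belongs to no coalition other than $\{i\}$, and is irreplaceable. For $n\ge2$, the quota rule "at least $k$ of $n$" is individual iff $k=1$, and redundant iff $k=n$.

**Theorem 5 (Main Theorem).** Let $\mathcal C$ be a voting rule and $O\in\{W,B,I\}$.

1. The logic of $O$ over transitive frames is finitely axiomatizable iff $\mathcal C$ is individual or redundant.
2. The logic of $O$ over serial and transitive frames is finitely axiomatizable iff $\mathcal C$ is individual.
3. The logic of $B$ over reflexive and transitive frames is finitely axiomatizable iff $\mathcal C$ is individual or redundant.

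### 2.2 Building Transitive Models

Different profiles may accept the same sets. Both halves of the proof use this freedom.

**Definition 6.** A *position* over $S$ is a pair $(s,A)$, where $s\in S$ and $A$ is a profile over $S$. A set $\Sigma$ of positions is *closed* if, whenever $(s,A)\in\Sigma$ and $t\in A_i$, there is $(t,A')\in\Sigma$ with $A'_i\subseteq A_i$. It is *exactly closed* if one can always have $A'_i=A_i$.

**Lemma 7.** Let $\Phi$ be closed under subformulas, and assign to each $\varphi\in\Phi$ a set $|\varphi|\subseteq S$, respecting the Boolean connectives. Let $\Sigma$ be a nonempty closed set, all of whose positions $(s,A)$ are *correct*, in the following sense:

- for $B\varphi\in\Phi$, we have $s\in|B\varphi|$ iff $A$ accepts $|\varphi|$;
- for $W\varphi\in\Phi$, we have $s\in|W\varphi|$ iff $A$ accepts $|\varphi|$ and $s\notin|\varphi|$.

Then there is a transitive model on $\Sigma$ in which $(s,A)\vDash\varphi$ iff $s\in|\varphi|$, for all $\varphi\in\Phi$. It is serial if all the sets $A_i$ are nonempty, and reflexive if always $s\in A_i$. If $\Sigma$ is exactly closed, the model can also be taken Euclidean.

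*Proof.* Put $(s,A)R_i(t,A')$ iff $t\in A_i$ and $A'_i\subseteq A_i$. In the exactly closed case, require $A'_i=A_i$ instead. By closedness, the first components of the $i$-successors of $(s,A)$ form exactly the set $A_i$. The frame properties follow at once. Make $p$ true at $(s,A)$ iff $s\in|p|$. The claim about truth follows by induction, using correctness in the modal steps. ∎

**Lemma 8 (Delegation).** Let $i$ be replaceable and $Z\subseteq A_i$. Form $A'$ from $A$ by giving $i$ the set $Z$, and adding $A_i$ to the set of every $j\neq i$ with $\mathcal C_j\subseteq\mathcal C_i$. Then $A'_C=A_C$ for all $C\in\mathcal C$, and the sets of decisive agents are unchanged.

*Proof.* A coalition contains $i$ iff it contains one of these agents $j$. None of them is decisive. ∎

### 2.3 Axiomatizations

In this part, $O$ is $W$ or $B$.

#### 2.3.1 Minimal and Serial Logics

**Definition 9.** The system $\mathbf G^O$ consists of the tautologies, MP, RE and the following schemas.

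| | $O=W$ | $O=B$ |
|---|---|---|
| A1 | $W\varphi\to\neg\varphi$ | $B\top$ |
| A2 | $W(\varphi\land\psi)\land\neg\varphi\to W\varphi$ | $B(\varphi\land\psi)\to B\varphi$ |
| A3 | $\neg\mathrm{Sep}_W(\varphi_0,\dots,\varphi_m)$ | $\neg\mathrm{Sep}_B(\varphi_0,\dots,\varphi_m)$ |

All three are valid. A3 is the weak aggregation principle of Schotch and Jennings [13], and holds because there are only $m$ coalitions.

Consider a consistent extension of $\mathbf G^O$ by schemas. Let $S^c$ be the set of its maximal consistent sets, and let $|\varphi|=\{s\in S^c\mid\varphi\in s\}$. For each $s$, fix a longest list $\chi_1,\dots,\chi_{k(s)}$ with $\mathrm{Sep}_O(\chi_1,\dots,\chi_{k(s)})\in s$. By A3, $k(s)\le m$. If $O=B$, then $k(s)\ge1$ by A1. Put
$$F_j(s)=\{\varphi\mid O(\varphi\land\chi_j)\in s\},\qquad X_j(s)=\{t\in S^c\mid F_j(s)\subseteq t\}.$$
For one agent, this is the main clause of the canonical relation in [6].

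**Lemma 10.** Each $F_j(s)$ contains $\top$ and is closed under conjunction and provable implication. Moreover, $O\varphi\in s$ iff $\varphi\in F_j(s)$ for some $j$ and, in case $O=W$, also $\varphi\notin s$. If $O=W$, then $s\notin X_j(s)$.

*Proof.* Clearly $\top,\chi_j\in F_j(s)$. If $O=W$, then $\chi_j\notin s$ by A1, which gives the last claim. Closure under provable implication now follows from A2 and RE.

Suppose that $\varphi,\psi\in F_j(s)$ but $\varphi\land\psi\notin F_j(s)$. Replace $\chi_j$ in the list by the two formulas $\varphi\land\chi_j$ and $\psi\land\chi_j$. For $l\ne j$ we have $O(\varphi\land\chi_j\land\chi_l)\notin s$, since otherwise A2 gives $O(\chi_j\land\chi_l)\in s$. The same holds for $\psi$. The new list contradicts maximality.

If $O\varphi\in s$, then $\varphi$ cannot be appended to the list, so $O(\varphi\land\chi_j)\in s$ for some $j$. The rest follows from A1 and A2. ∎

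Say that a profile $A$ over $S^c$ *represents* $s$ if

- every $X_j(s)$ includes some $A_C$ with $C\in\mathcal C$, and
- every such $A_C$ includes some $X_j(s)$ or, in case $O=W$, contains $s$.

By Lindenbaum's Lemma, $\varphi\in F_j(s)$ iff $X_j(s)\subseteq|\varphi|$. So if $A$ represents $s$, the position $(s,A)$ is correct.

One more schema guarantees that representing profiles exist. For $Y\subseteq\mathcal P(\{1,\dots,m\})$, let $\theta_Y$ be a Boolean formula saying that $\{j\le m\mid p_j\text{ is true}\}\in Y$. A *description* is a conjunction that contains each of $p_1,\dots,p_m$ and each $O\theta_Y$, negated or unnegated. Let $\Theta$ be a set of conditions on positions $(s,A)$, chosen from

- (d) every $A_i$ is nonempty;
- (t) every $A_i$ contains $s$;
- (e) some $A_i$ contains $s$.

Let $\alpha_\Theta(p_1,\dots,p_m)$ be the disjunction of those descriptions that are true, in some model, at a state $w$ such that $(w,R(w))$ satisfies $\Theta$. This is a finite formula, true at all such states.

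**Lemma 11.** If $s$ contains all substitution instances of $\alpha_\Theta$, then $s$ is represented by a profile $A$ such that $(s,A)$ satisfies $\Theta$.

*Proof.* Write $k,F_j,X_j$ for $k(s),F_j(s),X_j(s)$, and let $\tau(t)=\{j\le k\mid t\in X_j\}$. For each value $J$ of $\tau$, choose $t_J$ with $\tau(t_J)=J$, taking $t_{\tau(s)}=s$. Choose formulas $\psi_j\in F_j$ such that

1. $\psi_j\notin t_J$ whenever $j\notin J$, and
2. $\bigwedge_{j\in J}\psi_j$ is inconsistent for every $J\subseteq\{1,\dots,k\}$ with $\bigcap_{j\in J}X_j=\emptyset$.

This is possible because each of these finitely many requirements can be met, and stays met when the $\psi_j$ are strengthened. Put $\psi_j=\bot$ for $k<j\le m$.

Let $\sigma(t)=\{j\mid\psi_j\in t\}$ and $Y_j=\sigma[X_j]$. Then $\sigma(t_J)=J$, and every member of $Y_j$ contains $j$. If $O=W$, then $\sigma(s)=\emptyset\notin Y_j$.

Since $\alpha_\Theta(\psi_1,\dots,\psi_m)\in s$, there is a model with a state $w$ satisfying $\Theta$ whose description, with $\psi_j$ for $p_j$, lies in $s$. In that model let $\rho(u)=\{j\le m\mid u\vDash p_j\}$ and $P_i=\rho[R_i(w)]$. Then $\rho(w)=\sigma(s)$. Applying Lemma 10 to the formulas $O\theta_Y(\psi_1,\dots,\psi_m)$, we get
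$$P\text{ accepts }Y\iff Y\text{ includes some }Y_j,\tag{$*$}$$
provided, in case $O=W$, that $\sigma(s)\notin Y$.

Let $Z(J)=\{t\mid J\subseteq\tau(t)\}$ if this set is nonempty, and $Z(J)=S^c$ otherwise. Put $A_i=\bigcup_{J\in P_i}Z(J)$. Every $Z(J)$ is nonempty and $s\in Z(\sigma(s))$, so $(s,A)$ satisfies $\Theta$.

Given $j$, $(*)$ yields $C$ with $P_C\subseteq Y_j$. For $J\in Y_j$, the set $\{t\mid J\subseteq\tau(t)\}$ is nonempty by requirement 2, and $j\in J$. Hence $Z(J)\subseteq X_j$, and so $A_C\subseteq X_j$.

Conversely, let $C\in\mathcal C$. If $O=W$ and $\sigma(s)\in P_C$, then $s\in A_C$. Otherwise $(*)$ yields $j$ with $Y_j\subseteq P_C$. For $t\in X_j$, we have $\tau(t)=\sigma(t_{\tau(t)})\in Y_j$ and $t\in Z(\tau(t))$. Thus $X_j\subseteq A_C$. ∎

**Theorem 12.** For every voting rule, $\mathbf G^O+\alpha_\emptyset$ and $\mathbf G^O+\alpha_{\{\mathrm d\}}$ are sound and strongly complete for all frames and for serial frames, respectively.

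*Proof.* Soundness is clear. For each $s\in S^c$, let $R(s)$ be a profile given by Lemma 11. Under the canonical valuation, correctness and induction give $s\vDash\varphi$ iff $\varphi\in s$. ∎

#### 2.3.2 Transitive Logics

For the individual rule we have $m=n$, and we use the schemas
$$
\begin{array}{ll}
\mathrm{A4}^W&W\varphi\to W\Big(\varphi\land\big(\mathrm{Sep}_W(\theta_1,\dots,\theta_n)\to\bigvee_lW(\varphi\land\theta_l)\big)\Big),\\[1mm]
\mathrm{A4}^B&B\varphi\to B(\varphi\land B\varphi).
\end{array}
$$
The case $O=B$ is a variant of the "somebody knows" logics of [1, 5].

**Theorem 13.** For the individual rule, $\mathbf G^O+\mathrm{A4}^O$ is sound and strongly complete for transitive frames. Adding $\neg O\bot$ gives the serial and transitive logic. For $O=B$, adding $B\varphi\to\varphi$ gives the reflexive and transitive logic.

*Proof.* For soundness, only $\mathrm{A4}^W$ needs comment. Suppose that agent $i$ falsely believes $\varphi$ at $s$, and that $\mathrm{Sep}_W(\theta_1,\dots,\theta_n)$ holds at $t\in R_i(s)$. As in Prop. 3, $i$ falsely believes some $\theta_l$ at $t$. By transitivity, $i$ believes $\varphi$ at $t$, so $t\vDash W(\varphi\land\theta_l)$. Hence at $s$ agent $i$ believes the argument of the outer $W$ in the consequent. That argument is false at $s$, because $\varphi$ is.

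For completeness, we first prove the following claim.

> If $t\in X_j(s)$, and either $O=B$ or $k(t)=n$, then $X_l(t)\subseteq X_j(s)$ for some $l$.

Take $\varphi\in F_j(s)$ and apply $\mathrm{A4}^O$ in $s$ to $\varphi\land\chi_j$. In the case of $W$, let the $\theta_l$ be the list fixed for $t$. We obtain $B(\varphi\land\chi_j)\in t$, respectively $W(\varphi\land\chi_j\land\theta_l)\in t$ for some $l$. Thus $F_j(s)\subseteq\bigcup_lF_l(t)$. If for each $l$ there were $\varphi_l\in F_j(s)\setminus F_l(t)$, their conjunction would contradict this inclusion. The claim follows.

Let $\Sigma$ consist of the positions $(s,A)$ in which every $X_j(s)$ occurs among the $A_i$, and every $A_i$ is some $X_j(s)$ or, in case $O=W$, the set $\{s\}$. Such a profile represents $s$, and one exists for every $s$.

To see that $\Sigma$ is closed, let $t\in A_i$. If $A_i=\{s\}$, use the same position. Otherwise $A_i=X_j(s)$. If the claim applies, give $i$ the set $X_l(t)$ at $t$. If it does not, then $O=W$ and $k(t)<n$, and we give $i$ the set $\{t\}$. In both cases enough agents remain for the other sets at $t$.

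Now apply Lemma 7. The axiom $\neg O\bot$ makes every $X_j(s)$ nonempty, and $B\varphi\to\varphi$ gives $s\in X_j(s)$. ∎

For a redundant rule, the transitivity of the members leaves no trace in the logic of the group. The argument is related to the technique of alternating agents in [2, 4].

**Theorem 14.** For a redundant rule, $\mathbf G^O+\alpha_\emptyset$ is sound and strongly complete for transitive frames. Likewise, $\mathbf G^B+\alpha_{\{\mathrm t\}}$ is sound and strongly complete for reflexive and transitive frames.

*Proof.* Take all positions $(s,A)$ such that $A$ represents $s$, requiring (t) in the second case. By Lemma 11, every $s$ has such a position. Given $t\in A_i$, take a position for $t$ and apply Lemma 8 to $i$, with $Z=\emptyset$ or $Z=\{t\}$, respectively. So the set is closed, and Lemma 7 applies. ∎

Seriality blocks the choice $Z=\emptyset$. For unanimity we can list the additional laws that result. They resemble Hughes' axioms [11] for frames in which every world sees a reflexive world:
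$$\mathrm U_q\qquad W\varphi\to W\Big(\varphi\land\big(W\chi\to\neg W(\chi\land(\varphi\to W\theta_1\lor\dots\lor W\theta_q))\big)\Big).$$

**Theorem 15.** For $\mathcal C=\{N\}$ and $n\ge2$, the system $\mathbf G^W+\neg W\bot+\{\mathrm U_q\mid q\ge1\}$ is sound and strongly complete for serial and transitive frames.

*Proof.* Suppose that $\mathrm U_q$ fails at $s$. Then there are $i$ and $t\in R_i(s)$ such that every $u\in R_i(t)$ satisfies $\varphi\to\bigvee_lW\theta_l$. By transitivity, each such $u$ satisfies $\varphi$, hence some $W\theta_l$. On an $R_i$-path of $q+1$ states in $R_i(t)$, the same $W\theta_l$ holds twice. At the later occurrence, $\theta_l$ is both true and false.

For completeness, note that $k(s)\le1$. Call $s$ *blind* if $k(s)=0$, and otherwise write $X(s)$ for the nonempty set $X_1(s)$. We claim that if $t\in X(s)$ is not blind, then $X(s)\cap X(t)$ has a blind member.

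If not, there are $\varphi\in F_1(s)$, $\chi\in F_1(t)$ and $\theta_1,\dots,\theta_q$ with $\vdash\chi\to(\varphi\to\bigvee_lW\theta_l)$. Strengthening $\varphi$ and $\chi$, we may assume $W\varphi\in s$ and $W\chi\in t$. By $\mathrm U_q$ and RE, $W(\varphi\land\neg W\chi)\in s$. So $\neg W\chi\in t$, a contradiction.

At a blind $s$, give every agent $\{s\}$. At any other $s$, give every agent $X(s)$, except that one agent may receive $\{b\}$ for a blind $b\in X(s)$. These profiles represent $s$. By the claim, the resulting set of positions is closed, and Lemma 7 applies. ∎

#### 2.3.3 Euclidean Logics

Call a rule *equitable* if, for any two agents, some permutation of $N$ preserving $\mathcal C$ maps one to the other. Every quota rule is equitable. For $\Theta=\emptyset$ or $\{\mathrm d\}$, consider
$$\mathrm{A5}_\Theta\qquad W\varphi\to W\big(\varphi\land\alpha_{\Theta\cup\{\mathrm e\}}(\psi_1,\dots,\psi_m)\big).$$

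**Theorem 16.** For an equitable rule, $\mathbf G^W+\alpha_\emptyset+\mathrm{A5}_\emptyset$ is sound for Euclidean frames and strongly complete for transitive and Euclidean frames. With $\{\mathrm d\}$ in place of $\emptyset$, the same holds for the serial members of these classes.

*Proof.* In a Euclidean frame, every $i$-successor is $R_i$-reflexive. This gives soundness.

Call $t\in S^c$ *spare* if it has a representing profile satisfying $\Theta\cup\{\mathrm e\}$. By $\mathrm{A5}_\Theta$, applied to $\chi_j$, and Lemma 11, all members of every $X_j(s)$ are spare. Let $\Sigma$ consist of the positions $(s,A)$ satisfying $\Theta$ such that $A$ represents $s$ and all members of $A_N$ are spare.

Any representing profile for $s$ that satisfies $\Theta$ can be *trimmed*: replace by $\{s\}$ each $A_i$ not included in $\bigcup_jX_j(s)$. The result still represents $s$, and if a replacement occurred, it shows that $s$ is spare. So trimming yields a position in $\Sigma$, and every $s$ has one.

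Let $(s,A)\in\Sigma$ and $t\in A_i$. As $t$ is spare and the rule is equitable, $t$ has a trimmed profile in which $i$ has the set $\{t\}$. Replace this set by $A_i$. The coalitions containing $i$ still have $t$ in their unions, so the profile still represents $t$. Thus $\Sigma$ is exactly closed, and Lemma 7 applies. ∎

## 3 Non-finite axiomatizability

### 3.1 Deceptive Frames

We construct finite frames that validate all short laws of the transitive logic, but refute a long one.

Let $\mathcal F=\langle S,(R_i)_{i\in N}\rangle$ be a finite frame, not assumed transitive, and let $\mathcal F^+$ be its reflexive closure. Given a colouring $f$ of $S$, call a position $(s,A)$ *faithful* if $A$ and $R(s)$ accept the same unions of colour classes. This holds, for example, if $f[A_C]=f[R_C(s)]$ for all $C\in\mathcal C$.

Call $\mathcal F$ *$c$-deceptive* if, for every colouring with at most $c$ colours, there is a closed set of faithful positions that has only nonempty sets $A_i$ and contains a position for every $s\in S$.

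**Lemma 17.** Let $\mathcal F$ be $c$-deceptive, and let $\varphi$ have at most $\log_2c$ subformulas. If $\varphi$ is valid on serial and transitive frames, then $\mathcal F\vDash\varphi$. If $\varphi$ is valid on reflexive and transitive frames, then $\mathcal F^+\vDash\varphi$.

*Proof.* Given a valuation on $\mathcal F$, colour each state by the set of subformulas of $\varphi$ true there. Faithful positions are then correct for these subformulas. By Lemma 7, a refutation of $\varphi$ in $\mathcal F$ gives one in a serial and transitive model.

For the second claim, colour by truth in $\mathcal F^+$, and replace each position $(s,A)$ of the closed set by $(s,(A_i\cup\{s\})_{i\in N})$. The new set is closed, since the added element $s$ is served by the position itself. The new profile accepts $X$ iff $s\in X$ and $A$ accepts $X$, so the position is faithful for $\mathcal F^+$. Lemma 7 now gives a reflexive and transitive model. ∎

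The long laws come from a variant of Fine's frame formulas [9]. Take a variable $p_s$ for each $s\in S$, and put
$$\delta^0_s=p_s\land\bigwedge_{t\ne s}\neg p_t,\qquad
\delta^{k+1}_s=\delta^0_s\land\bigwedge_{X\subseteq S\setminus\{s\}}\pm\,W\bigvee_{t\in X}\delta^k_t .$$
Each sign is chosen to make its conjunct true at $s$ in $\mathcal F$, under the valuation $V(p_t)=\{t\}$. Under this valuation, $\delta_s^k$ is true exactly at $s$. In particular, $\mathcal F\nvDash\neg\delta^k_s$.

Let $s\notin R_N(s)$, and suppose that $w\vDash\delta_s^{k+1}$ in an arbitrary model. Label each state of that model by the unique $t$ such that it satisfies $\delta^k_t$, or by a new symbol $\star$ if there is none. The *view* of $w$ is the profile $P$ in which $P_i$ is the set of labels of the $i$-successors of $w$. The definitions give:

- **(V1)** $P$ and $R(s)$ accept the same subsets of $S\setminus\{s\}$.
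- **(V2)** If $t\in P_i\cap S$, then some $i$-successor of $w$ satisfies $\delta_t^k$.
- **(V3)** If $\star\notin P_i$, $t\ne s$, and some $i$-successor of $w$ satisfies $p_t$, then $t\in P_i$.

For $C\in\mathcal C$, two applications of (V1) give coalitions $D,C'$ with $R_{C'}(s)\subseteq P_D\subseteq R_C(s)$. Hence:

- **(V4)** Every inclusion-minimal member of $\{R_C(s)\mid C\in\mathcal C\}$ equals $P_D$ for some $D\in\mathcal C$.

Call $s$ *generic* if $s\notin R_N(s)$ and every agent $i$ has a *private* state $a_i\in R_i(s)\setminus\bigcup_{j\ne i}R_j(s)$.

**Lemma 18.** Let $s$ be generic, and let $P$ be the view of a state satisfying $\delta_s^{k+1}$. Then $P_N=R_N(s)$. Moreover, there is a permutation $\pi$ of $\mathcal C$ such that, for every irreplaceable agent $e$, some agent $\bar e$ satisfies
$$\pi[\mathcal C_{\bar e}]=\mathcal C_e,\qquad a_{\bar e}\in P_e,\qquad P_e\subseteq R_C(s)\ \text{ for all }C\in\mathcal C_{\bar e}.$$

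*Proof.* The private states make the $m$ sets $R_C(s)$ pairwise incomparable. By (V4), there is a permutation $\pi$ with $P_{\pi(C)}=R_C(s)$ for all $C\in\mathcal C$. So $P_N=R_N(s)$. Comparing the coalitions whose unions contain $a_i$, we get
$$\pi[\mathcal C_i]=\bigcup\{\mathcal C_j\mid a_i\in P_j\}.\tag{$**$}$$
Thus $\pi$ maps the finite family of all unions of sets $\mathcal C_i$ injectively into itself, hence onto itself. So $\mathcal C_e=\bigcup_{i\in J}\pi[\mathcal C_i]$ for some $J\subseteq N$.

Expand this union by $(**)$. As $e$ is irreplaceable, $e$ must be one of the agents $j$ that occur. That is, $a_i\in P_e$ for some $i\in J$. Then $\mathcal C_e\subseteq\pi[\mathcal C_i]\subseteq\mathcal C_e$, and we take $\bar e=i$. Finally, for $C\in\mathcal C_{\bar e}$ we have $e\in\pi(C)$, so $P_e\subseteq R_C(s)$. ∎

A rule that is not individual falls under exactly one of the next three cases. Throughout, $c\ge1$.

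### 3.2 An Irreplaceable Agent Who Is Not Decisive

Here one agent is forced along a long chain to a state that she must exclude. With few colours, the chain can be closed into a loop.

**Proposition 19.** Suppose that some irreplaceable agent is not decisive. Then there is a $c$-deceptive frame for which some $\delta_s^k$ has no transitive model.

*Proof.* Among such agents, choose $e$ with $|\mathcal C_e|$ greatest. Then $|\mathcal C_i|\le|\mathcal C_e|$ for every irreplaceable $i$. Call an agent *ordinary* if it is irreplaceable, not decisive, and different from $e$.

*The frame.* Let $h=c2^c+2$. The states are $r$, $z$, and $a_i^j$ for $i\in N$ and $0\le j\le h$. Put
$$L_j=\{a^j_i\mid i\in N\},\qquad U_j=\{z\}\cup\bigcup_{j\le l\le h}L_l,\qquad Q=\{z,a_e^1,\dots,a_e^{h-1}\}.$$
For $v\in L_h\cup\{z\}$, let $R_i(v)=\{z\}$. For $v\in L_j$ with $j<h$, let
$$R_i(v)=\{a_i^{j+1}\}\cup U_{j+2}.$$
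Finally, let
$$R_i(r)=\{a_i^0\}\cup Q\cup
\begin{cases}
\emptyset&\text{if $i=e$ or $i$ is replaceable},\\
\{a_i^1,\dots,a_i^h\}&\text{if $i$ is ordinary},\\
U_1&\text{if $i$ is decisive}.
\end{cases}$$
The state $r$ is generic, with private states $a_i^0$. Each $v\in L_j$ with $j<h$ is generic, with private states $a_i^{j+1}$.

*The formula $\delta_r^{h+1}$ has no transitive model.* Suppose that it holds at a state $w$ of a transitive model, and apply Lemma 18 to the view $P$ of $w$.

Let $E$ be the set of irreplaceable agents $i$ with $|\mathcal C_i|=|\mathcal C_e|$. Distinct members of $E$ have distinct sets $\mathcal C_i$, so the map $d\mapsto\bar d$ is injective on $E$. Hence some $d\in E$ has $\bar d\notin E\setminus\{e\}$. Since $|\mathcal C_{\bar d}|=|\mathcal C_e|$, the agent $\bar d$ is either $e$ or replaceable.

We claim that $P_d\cap L_h=\emptyset$. Suppose that $a_i^h\in P_d$. Then $a_i^h\in R_C(r)$ for every $C\in\mathcal C_{\bar d}$. No such $C$ contains a decisive agent. By the definition of $R(r)$, it follows that $i$ is ordinary and $\mathcal C_{\bar d}\subseteq\mathcal C_i$. The choice of $e$ gives $\mathcal C_{\bar d}=\mathcal C_i$. As $\bar d\neq i$, this makes $i$ replaceable, a contradiction.

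On the other hand, $P_d$ meets $L_0$. Repeated use of (V2) and Lemma 18 gives a $d$-path $w,w_0,\dots,w_h$ and states $v_j\in L_j$ with $w_j\vDash\delta_{v_j}^{h-j}$. By transitivity, $w_h$ is a $d$-successor of $w$. Since $\star\notin P_d$, (V3) gives $v_h\in P_d$, contradicting the claim.

*The frame is $c$-deceptive.* Let $f$ use at most $c$ colours. By the choice of $h$, there are $1\le k<l\le h-1$ with
$$f(a_e^k)=f(a_e^l)\qquad\text{and}\qquad f[U_{k+1}]=f[U_{l+1}].$$
Put $D_q=\{z,a_e^q,\dots,a_e^{l-1}\}$ for $0\le q\le k$, and $T_i^q=\{z,a_i^q,\dots,a_i^h\}$ for $1\le q\le h$.

Call $X\subseteq U_0$ *hereditary* if $z\in X$ and $R_N(v)\subseteq X$ for all $v\in X$. Every $R_i(v)$ with $v\ne r$ is hereditary, and so is $R_i(r)$ for decisive $i$. Unions of hereditary sets are hereditary. The following sets are *safe for $i$*:

- all hereditary sets;
- $R_i(r)$, if $i\ne e$;
- the sets $T_i^q$, if $i$ is ordinary;
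- the sets $D_q$, if $i=e$.

All of them contain $z$ and omit $r$. Let $\Sigma$ consist of the faithful positions in which each $A_i$ is safe for $i$.

For $v\ne r$, we have $(v,R(v))\in\Sigma$. At $r$, replace $R_e(r)$ by its subset $D_0$. Only members of $Q$ are removed, and every coalition containing $e$ has another member, whose set includes $Q$. So this position is faithful and lies in $\Sigma$.

We use the following observation. Let $v\in L_j$ with $j<h$, and let $i$ be non-decisive. Replacing $R_i(v)$ by a set $Y$ gives a faithful position whenever
$$f(a_i^{j+1})\in f[Y]\subseteq f[R_i(v)].\tag{$\dagger$}$$
Indeed, every coalition containing $i$ has another member, whose set includes $U_{j+2}$.

To prove closedness, let $(s,A)\in\Sigma$ and $v\in A_i$. If $A_i$ is hereditary, or if $v\in L_h\cup\{z\}$, use $(v,R(v))$. Otherwise $i$ is not decisive, and $v\in L_j$ with $j<h$.

- Suppose that $i$ is replaceable. Apply Lemma 8 to $R(v)$ with $Z=\{z\}$. All resulting sets are hereditary.
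- Suppose that $i$ is ordinary. Replace $R_i(v)$ by $T_i^{j+1}$. This set is included in $A_i$ and satisfies $(\dagger)$.
- Suppose that $i=e$. Then $A_e=D_q$ and $v=a_e^j$ with $q\le j<l$. If $j<k$, use $D_{j+1}\subseteq D_q$, which satisfies $(\dagger)$. If $j\ge k$, use $D_k\subseteq D_q$. Its colours are those of $z,a_e^{k+1},\dots,a_e^l$, so they include $f(a_e^{j+1})$. They also lie in $f[U_{k+1}]=f[U_{l+1}]\subseteq f[U_{j+2}]$. So $(\dagger)$ holds again. ∎

### 3.3 Decisive Agents Alongside Replaceable Ones

The simplest example is $\mathcal C=\{\{1,2\},\{3\}\}$. Here the language does not reveal which of the minimal accepted sets belongs to agent 3.

**Proposition 20.** Suppose that there are both decisive and non-decisive agents, and that all non-decisive agents are replaceable. Then there is a $c$-deceptive frame for which some $\delta_s^k$ has no transitive model.

*Proof.* Let $\mathcal C'$ be the set of non-singleton coalitions. A *pattern* on a nonempty set $K$ assigns a set $K_i\subseteq K$ to each non-decisive agent, in such a way that the unions $K_C$ for $C\in\mathcal C'$ are nonempty and every singleton subset of $K$ is among them.

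There is a pattern on a one-element set, and none on a set larger than $\mathcal C'$. Fix a pattern $(K_i)$ on $\{1,\dots,g\}$ with $g$ greatest. Let $d$ be the number of decisive agents, and put $q=g+d$.

Given sets $X_1,\dots,X_q$ that all contain a fixed state $z$, define a profile $[X_1,\dots,X_q]$ as follows. A non-decisive agent $i$ gets $\{z\}\cup\bigcup_{k\in K_i}X_k$. The decisive agents get $X_{g+1},\dots,X_q$, in a fixed order. This profile accepts exactly the sets that include some $X_k$. In particular, reordering the list does not change what is accepted.

*Claim.* Suppose that $R(s)=[X_1,\dots,X_q]$, that no $X_k$ contains $s$, and that each $X_k$ has a member $x_k$ lying in no other $X_l$. If $P$ is the view of a state satisfying some $\delta_s^{j+1}$, then $P_e\in\{X_1,\dots,X_q\}$ for every decisive $e$.

To prove this, note that by (V4) each $X_k$ is some $P_C$. Let $K'$ be the set of those $k$ for which $C$ can be chosen in $\mathcal C'$. We show that $|K'|\le g$, assuming $K'\ne\emptyset$. Write $X=\bigcup_{k\in K'}X_k$. For non-decisive $i$, put
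$$K'_i=\begin{cases}\{k\in K'\mid x_k\in P_i\}&\text{if }P_i\subseteq X,\\ K'&\text{otherwise.}\end{cases}$$
Every singleton subset of $K'$ is then $K'_C$ for some $C\in\mathcal C'$.

Now take any $C\in\mathcal C'$. If $P_C\not\subseteq X$, then $K'_C=K'$. Otherwise $P_C$ includes some $X_l$, by (V1). Then $x_l\in X$, so $l\in K'$ and $l\in K'_C$. Thus $(K'_i)$ is a pattern, and $|K'|\le g$. So at least $d$ of the distinct sets $X_k$ are sets of decisive agents. There are just $d$ such agents, and the Claim follows.

*The frame.* Let $h=c+1$. The states are $r$, $z$, $v_1,\dots,v_h$, and $y_k^j$ for $0\le j\le h$ and $1\le k\le q$. Put $Y_k^j=\{z,y_k^j\}$ and
$$H_j=\{z\}\cup\{v_l\mid l>j\}\cup\{y_k^l\mid l>j+1,\ 1\le k\le q\}\quad(0\le j<h),\qquad H_h=Y_1^h.$$
At $z$ and at each $y_k^j$, every agent has the set $\{z\}$. Further,
$$R(v_j)=[H_j,Y_2^j,\dots,Y_q^j],\qquad R(r)=[H_0\cup Y_1^0,\dots,H_0\cup Y_q^0].$$
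The Claim applies at $r$ and at each $v_j$.

*The formula $\delta_r^{h+1}$ has no transitive model.* Suppose that it holds at a state $w_0$ of a transitive model. Write $v_0=r$ and fix a decisive agent $e$. For $0\le j<h$, we find states $w_j\vDash\delta_{v_j}^{h+1-j}$ such that the set $Z_j$ of $e$ in the view of $w_j$ contains $v_{j+1}$, but neither $\star$ nor any $y_k^{j+1}$. For $j=0$, this follows from the Claim.

Given $w_j$ with $j<h$, (V2) provides an $e$-successor $w_{j+1}\vDash\delta_{v_{j+1}}^{h-j}$. Let $Z_{j+1}$ be the set of $e$ in its view. If $Z_{j+1}$ contained some $y_k^{j+1}$, then so would $Z_j$, by (V2), transitivity and (V3). So it contains none, and the Claim gives $Z_{j+1}=H_{j+1}$. If $j+1<h$, this continues the induction. If $j+1=h$, it is a contradiction, since $y_1^h\in H_h$.

*The frame is $c$-deceptive.* Let $f$ use at most $c$ colours. The $c+1$ nonempty sets $f[H_0]\supseteq\dots\supseteq f[H_{h-1}]$ cannot all differ. So $f[H_l]=f[H_{l+1}]$ for some $l\le h-2$.

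Call a set *safe* if it is $\{z\}$, some $Y_k^j$, some $H_0\cup Y_k^0$, or some $H_j$ with $j\le l$. Let $\Sigma$ consist of the faithful positions in which all sets contain $z$ and the sets of decisive agents are safe. Since $g\geq1$, every $(s,R(s))$ lies in $\Sigma$.

Let $(s,A)\in\Sigma$ and $u\in A_i$. If $i$ is not decisive, apply Lemma 8 to $R(u)$ with $Z=\{z\}$. If $u$ is $z$ or some $y_k^j$, use $(u,R(u))$. In the remaining case, $i$ is decisive, $u=v_p$, and $A_i\supseteq H_j$ for some $j\le l$ with $j<p$.

- If $p\ge j+2$, then $R_i(v_p)$ is some $Y_k^p\subseteq H_j$. Use $(v_p,R(v_p))$.
- If $p=j+1$, take the list $H_{\min(p,l)},Y_2^p,\dots,Y_q^p$ and reorder it so that $i$ receives $H_{\min(p,l)}\subseteq H_j$. All sets in the list are safe. The position is faithful because $f[H_{\min(p,l)}]=f[H_p]$.

Thus $\Sigma$ is closed. ∎

### 3.4 Redundant Rules

**Proposition 21.** For a redundant rule, there is a $c$-deceptive frame for which some $\delta_s^k$ has no serial and transitive model.

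*Proof.* Let $S$ be the disjoint union of sets $S_i$ for $i\in N$, each of size $c+1$. Put $R_i(s)=S_i\setminus\{s\}$. Every state is generic.

By Lemma 18, every successor of a state satisfying $\delta_s^{k+1}$ satisfies $\delta_t^k$ for some $t\ne s$. Let $h=|S|$, and suppose that some $\delta_s^h$ holds in a serial and transitive model. Seriality gives a path $w_0,\dots,w_h$ for agent 1, and states $s_j\in S$, with $w_j\vDash\delta_{s_j}^{h-j}$. For $j<l$, transitivity makes $w_l$ a successor of $w_j$, so $s_l\ne s_j$. This gives $h+1$ distinct members of $S$, which is impossible.

Now let $f$ use at most $c$ colours. For each $i$, choose $b_i\in S_i$ whose colour occurs at least twice in $S_i$. Let $\Sigma$ consist of the faithful positions with $b_i\in A_i$ for all $i$. Adding $b_i$ to $R_i(s)$ adds no colour, so every $s$ has a position in $\Sigma$. Lemma 8, with $Z=\{b_i\}$, shows that $\Sigma$ is closed. ∎

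### 3.5 Proof of the Main Theorem for $W$ and $B$

The positive directions are Thms. 13 and 14.

For the negative directions of items 1 and 2, suppose that finitely many schemas axiomatize the logic, and regard each schema as a formula. Choose $c$ so that each has at most $\log_2c$ subformulas. If the rule is neither individual nor redundant, take the frame $\mathcal F$ of Prop. 19 or Prop. 20. If it is redundant, which concerns item 2 only, take the frame of Prop. 21.

By Lemma 17, all the axioms are valid on $\mathcal F$. Substitution, MP and RE preserve validity on a frame, so all theorems are valid on $\mathcal F$. But the relevant formula $\neg\delta_s^k$ belongs to the logic and is refuted on $\mathcal F$, a contradiction. For $O=B$, read $W\varphi$ in this formula as $B\varphi\land\neg\varphi$.

For item 3, modify the definition of $\delta_s^{k+1}$. Use the conjuncts
$$\pm B\Big(\delta_s^0\lor\bigvee_{t\in X}\delta_t^k\Big)\qquad(X\subseteq S\setminus\{s\}),$$
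with signs chosen by truth in $\mathcal F^+$. Then $\delta_s^k$ is true exactly at $s$ in $\mathcal F^+$. When $s\notin R_N(s)$, the sign for $X$ is again positive iff $R(s)$ accepts $X$.

In forming the view of a state satisfying $\delta_s^{k+1}$, disregard the successors that satisfy $\delta_s^0$. Then (V1)–(V3) hold as stated. These are the only facts about views used in (V4), Lemma 18 and Props. 19 and 20. So, for a rule that is neither individual nor redundant, the modified formula $\neg\delta_r^{h+1}$ is valid on transitive frames and refuted on $\mathcal F^+$. The second half of Lemma 17 completes the argument as before. ∎

## 4 Radical Ignorance

As in the single-agent case [6], we have $\vDash W\varphi\leftrightarrow(I\varphi\land\neg\varphi)$. Fan observed that the translated system needs the additional axiom $I\varphi\leftrightarrow I\neg\varphi$. The same addition suffices here.

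**Proposition 22.** For every voting rule and every frame class, the logic of $I$ is finitely axiomatizable iff the logic of $W$ is.

*Proof.* Define translations that fix the variables and commute with the Boolean connectives by
$$(W\varphi)^\sharp=I\varphi^\sharp\land\neg\varphi^\sharp,\qquad(I\varphi)^\flat=W\varphi^\flat\lor W\neg\varphi^\flat .$$
Both preserve truth, commute with substitution, and turn applications of RE into derivable steps.

Given a finite system for $W$, translate its schemas by $\sharp$ and add $I\varphi\leftrightarrow I\neg\varphi$. The new system is sound. It proves $\varphi\leftrightarrow\varphi^{\flat\sharp}$ by induction, because the added schema yields
$$I\varphi\leftrightarrow\big((I\varphi\land\neg\varphi)\lor(I\neg\varphi\land\varphi)\big).$$
If $\varphi$ is valid, then $\varphi^\flat$ is provable in the old system. So $\varphi^{\flat\sharp}$, and hence $\varphi$, is provable in the new one.

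For the converse, translate by $\flat$ and add $W\varphi\to\neg\varphi$. This schema yields $W\varphi\leftrightarrow((W\varphi\lor W\neg\varphi)\land\neg\varphi)$, and the same argument applies. ∎

This completes the proof of Thm. 5.

## 5 Conclusion and Discussions

We have determined exactly which voting rules give finitely axiomatizable logics of false belief, belief and radical ignorance over transitive frames, with and without seriality. Over serial and transitive frames, Fan's finite axiomatization extends to "somebody is wrong about $\varphi$" and to no other voting rule.

The result also marks a limit of almost definability. By Prop. 3, false belief almost defines the belief of the group under every rule. Transitivity, however, constrains the members, and the group's beliefs need not determine theirs. In the negative cases, no bounded amount of information decides whether those beliefs can be divided among introspective members.

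Three questions remain open here. The first is the classification for $B$ over KD45 and S5 frames. The second is the Euclidean logic of $W$ for rules that are not equitable. The third is whether the negative cases admit finite calculi with inference rules that preserve validity on the whole class, but not on each frame.
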